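# Open Loop Planning with Drifting and Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study open-loop planning with $K$ actions, a discount factor $\gamma$ and a budget of $n$ simulated actions. When rewards are bounded and identically distributed across episodes, the OLOP algorithm of Bubeck and Munos (2010) has simple regret $\tilde O(n^{-1/\max(d,2)})$, where $d$ measures the growth of the set of near-optimal sequences. We remove both hypotheses. The reward distributions may be chosen by an adaptive adversary, and they only need a moment of order $1+s$. We show that the minimax simple regret is then, up to a factor $(\log n)^4$,

$$n^{-1/\max(d,q)}+\rho^{\,1-\max(d,1)/D}\,n^{-1/D},\qquad q=1+\frac1s,\quad D=\max\Big(q,\frac{\log K}{\log 1/\gamma}\Big),$$

where $\rho$ is the drift of the cumulative mean rewards. The upper bound is attained by one algorithm, OLRP (Open Loop Ranked Planning), which knows none of $d$, $\rho$ and $s$. The guarantee of OLOP is the case $\rho=0$, $s=1$. OLOP itself can have constant regret when $O(\log n)$ episodes are altered.

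## 1 Introduction

An agent has to select an action from $A=\{1,\dots,K\}$, $K\ge2$. Before deciding, it may try sequences of actions in a simulator, for a total of at most $n$ actions. In the model of Bubeck and Munos (2010), the reward that follows a given sequence lies in $[0,1]$ and has the same law in every episode. Here the laws may change between episodes, in reaction to what the agent has done. Figure 1 gives the protocol. Our only assumption on the nonnegative rewards is that, for some $s\in(0,1]$,

$$\int y^{1+s}\,d\nu_m(a)(y)\le1\qquad\text{for all } m \text{ and } a. \tag{1}$$

The mean $\mu_m(a)$ of $\nu_m(a)$ then lies in $[0,1]$. Rewards in $[0,1]$ satisfy (1) with $s=1$, while $s<1$ allows infinite variance.

> **Planning in a changing environment.**
>
> The agent knows $\gamma\in(0,1)$, $K$ and $n$. It announces a deterministic number of episodes $1\le M\le n$.
>
> For $m=1,\dots,M$:
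>
> (1) Knowing the previous episodes, the environment secretly chooses a law $\nu_m(a)$ on $[0,\infty)$ for every nonempty finite sequence $a$.
>
> (2) The agent plays $a_1^m,a_2^m,\dots$ until it decides to reset. After step $t$ it observes $Y_t^m\sim\nu_m(a^m_{1:t})$.
>
> Having used at most $n$ actions overall, the agent recommends $a(n)\in A$.

Figure 1: The protocol.

For a function $\mu$ from finite sequences to $[0,1]$, a finite or infinite sequence $u$, and a finite sequence $a$, put

$$f_\mu(u)=\sum_t\gamma^t\mu(u_{1:t}),\qquad V_\mu(a)=\sup_{u\in aA^\infty}f_\mu(u),\qquad V_\mu=V_\mu(\emptyset).$$

The recommendation is judged in the average environment $\bar\mu=\frac1M\sum_m\mu_m$. The **simple regret** is

$$r_n=V_{\bar\mu}-V_{\bar\mu}(a(n)).$$

When $\nu_m$ does not depend on $m$, this is the criterion of Bubeck and Munos.

Changing laws arise when a simulator replays a list of scenarios in a fixed order, when it has a warm-up period, or when some of its runs are faulty. In the first case the average environment is the natural target. In the other two the target is a nominal environment, and our bounds cover this criterion as well (Remark 3).

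Optimistic planning goes back to Hren and Munos (2008) for deterministic rewards. OLOP extends it to stochastic rewards, with a rate governed by the branching factor $\kappa$ of the near-optimal sequences. KL-OLOP (Leurent and Maillard, 2019) has the same rate with tighter confidence intervals. PlaTγPOOS (Bartlett et al., 2019) adapts to the smoothness of the value and to the ranges of the rewards and the noise. All these analyses assume a fixed environment and bounded rewards. The closest work without stationarity is VROOM (Gabillon et al., 2020), a black-box optimization method. Applied to planning, it is polynomially slower than OLOP in stationary environments.

Our contribution is to determine the optimal rate, up to logarithms, for every branching factor, drift and moment order, and to attain it with a single algorithm.

**Outline.** Section 2 defines the drift, states the lower bound and shows that OLOP is not robust. Section 3 presents OLRP and the main theorem. Section 4 contains comparisons and open questions. Proofs are in the appendices.

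**Notations.** $A^*$ is the set of finite words over $A$, $\emptyset$ is the empty word, $a_{1:t}$ is the prefix of $a$ of length $t$, and $aA^\infty$ is the set of infinite extensions of $a$. We write $v=\gamma/(1-\gamma)$, so that the rewards beyond depth $h$ are worth at most $v\gamma^h$. We set $F_m=\sum_{i\le m}f_{\mu_i}$, with $F_0=0$. The letter $c$ denotes positive constants that depend only on $K,\gamma,s$ and the parameters $C,\kappa$ below. Their value may change between occurrences. The symbol $\tilde O$ hides such constants and powers of $\log n$.

## 2 Minimax rates

For $C\ge1$ and $\kappa\in[1,K]$, let $\mathcal E(C,\kappa)$ be the set of $\mu:A^*\to[0,1]$ such that

$$\big|\{a\in A^h: V_\mu-V_\mu(a)\le2v\gamma^h\}\big|\le C\kappa^h\qquad\text{for all }h\ge0. \tag{2}$$

The branching factor $\kappa_2$ of Bubeck and Munos is the upper limit of the $h$-th root of the left-hand side. Thus for every $\kappa'>\kappa_2$ there is a $C$ with $\mu\in\mathcal E(C,\min(\kappa',K))$.

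The **drift** of the environment around $\mu$ is

$$\rho(\mu)=\frac1M\max_{m\le M}\ \sup_{u\in A^\infty}\big|F_m(u)-mf_\mu(u)\big|\ \in[0,v].$$

Deviations are added with their signs, so oscillations cancel. If all but $S$ episodes have means $\mu$, then $\rho(\mu)\le vS/M$. If the means have period $P$ and average to $\mu$ over a period, then $\rho(\mu)\le vP/M$, even when no episode resembles $\mu$.

Our rates involve the exponents

$$d=\frac{\log\kappa}{\log1/\gamma},\quad q=1+\frac1s,\quad d_1=\max(d,1),\quad d_q=\max(d,q),\quad D=\max\Big(\frac{\log K}{\log1/\gamma},q\Big).$$

They satisfy $1\le d_1\le d_q\le D$ and $q\ge2$. With the convention $0^0=1$, define

$$\Psi_n(x)=n^{-1/d_q}+x^{1-d_1/D}\,n^{-1/D}.$$

### 2.1 Minimax lower bound

The lower bound holds even for laws fixed in advance, and even when the average environment itself satisfies (2).

**Theorem 1** *There is $C_0=C_0(K,\gamma)$ with the following property. Let $\kappa\in[1,K]$, $s\in(0,1]$, $n\ge1$ and $x\in[0,v]$. For every agent there is a fixed sequence $\nu_1,\dots,\nu_M$ satisfying (1) such that $\bar\mu\in\mathcal E(C_0,\kappa)$, $\rho(\bar\mu)\le x$, and*

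$$\mathbb E r_n\ge c\,\Psi_n(x).$$

*If $s=1$, the rewards can be taken in $[0,1]$.*

Here is an informal account of the second term of $\Psi_n$. A drift $x\approx\gamma^{h_0}$ allows the environment to hide all structure below depth $h_0$ during half of the episodes. In that time the agent faces $\kappa^{h_0}K^{k-h_0}$ indistinguishable sequences of length $k$. Once this number exceeds $n$, a reward at depth $k$ goes unnoticed, and the loss is $\gamma^k\approx x^{1-d/D}n^{-1/D}$.

The environment can instead hide the whole tree during the first $xn$ episodes. This costs the agent $x(xn)^{-1/D}$, which is larger when $d<1$. That is why $d_1$ appears.

### 2.2 Optimistic planning under drift

OLOP does not approach this bound, even for a very small drift.

**Proposition 2** *Run OLOP with any deterministic tie-breaking rule. There is $\mu\in\mathcal E(C_0,1)$ such that, for each large $n$, some fixed sequence of deterministic rewards in $[0,1]$ equals $\mu$ in all but $O(\log n)$ episodes and gives $r_n\ge v/4$.*

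On these instances $\Psi_n(\rho(\mu))=O(n^{-1/2})$. The cause of the failure is familiar from attacks on UCB (Jun et al., 2018): an action whose upper bound has been pushed down is never tested again.

## 3 OLRP (Open Loop Ranked Planning)

OLRP never discards a sequence. It ranks the sequences of each length by a lower confidence bound, and samples them with probability inversely proportional to their rank. Sampling by inverse rank is due to Abbasi-Yadkori et al. (2018), and Gabillon et al. (2020) combined it with lower confidence bounds on a tree. As in OLOP, a reward is shared by all sequences with the corresponding prefix. The logarithm in our estimator follows Catoni (2012) and Sakhi et al. (2024).

### 3.1 The OLRP algorithm

Let

$$L=\Big\lceil\frac{\log n}{2\log1/\gamma}\Big\rceil,\quad M=\lfloor n/L\rfloor,\quad \Theta=\{2^j:0\le j\le\lceil\log_2n\rceil\},\quad \Lambda=\log\big(4n|\Theta|K^L\big).$$

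We take $n\ge3$. For the finitely many $n$ with $n<L$, the agent may act arbitrarily.

Every episode has length $L$. Let $p_m(a)$ be the conditional probability, given the past, that episode $m$ starts with $a$. For $a\in A^h$ with $1\le h\le L$, define

$$\hat f_m(a)=\sum_{t=1}^h\gamma^t\,\frac{Y_t^m\,\mathbb 1\{a^m_{1:t}=a_{1:t}\}}{p_m(a_{1:t})}.$$

The **score** of $a$ after $m\ge0$ episodes is

$$S_m(a)=\max_{\theta\in\Theta}\ \theta\left(\sum_{i=1}^m\log\Big(1+\frac{\hat f_i(a)}\theta\Big)-\Lambda\right).$$

> **Open Loop Ranked Planning.**
>
> For $m=1,\dots,M$:
>
> (1) For each $h\le L$, rank the words of $A^h$ by decreasing score $S_{m-1}$, breaking ties lexicographically.
>
> (2) Draw $h$ uniformly in $\{1,\dots,L\}$. Draw a word of $A^h$ with probability proportional to the inverse of its rank.
>
> (3) Extend this word to length $L$ with uniformly random actions, and play it.
>
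> Choose a plan $\hat a\in\operatorname{argmax}_{a\in A^L}S_M(a)$ and recommend $a(n)=\hat a_1$.

Figure 2: The OLRP algorithm.

Since $K^L\le Kn^{D/2}$, the running time is polynomial in $n$ for fixed $K$ and $\gamma$.

### 3.2 Main result

**Theorem 3 (Main Result)** *Against any environment satisfying (1), the following holds for OLRP with probability at least $1-1/n$. Simultaneously for all $C\ge1$, $\kappa\in[1,K]$ and $\mu\in\mathcal E(C,\kappa)$,*

$$r_n\ \le\ V_{\bar\mu}-f_{\bar\mu}(\hat a)\ \le\ c\,(\log n)^4\Big(n^{-1/d_q}+\rho(\mu)^{1-d_1/D}\,n^{-1/D}\Big).$$

*In particular, if almost surely some $\mu\in\mathcal E(C,\kappa)$ has $\rho(\mu)\le x$, then $\mathbb Er_n\le c(\log n)^4\,\Psi_n(x)$.*

The reference $\mu$ may be chosen after the game, for instance $\mu=\bar\mu$. By Theorem 1, for $C\ge C_0$ only the logarithmic factor and the constant can be improved, even by an agent that knows $\kappa$, $s$ and the drift.

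**Remark 1** *Take a stationary environment with rewards in $[0,1]$. Then $s=1$ and $\rho(\mu)=0$. For every $\kappa'>\kappa_2$ we obtain $\tilde O(n^{-\log(1/\gamma)/\log\kappa'})$ if $\gamma\sqrt{\kappa'}>1$, and $\tilde O(n^{-1/2})$ otherwise. This is the bound of Theorem 3 of Bubeck and Munos (2010). The same bound holds under a second moment condition alone. When $\kappa\ge\gamma^{-q}$, a moment of order $1+s$ suffices.*

**Remark 2** *If $K\le\gamma^{-q}$, the stationary rate holds whatever the drift. If $d_1<D$, it holds as long as $\rho(\mu)\le n^{-(D-d_q)/(d_q(D-d_1))}$. For example, let $K=16$, $\gamma=1/2$, $\kappa\le2$ and $s=1$. The rate is $n^{-1/2}+\rho^{3/4}n^{-1/4}$, so accuracy $\tilde O(n^{-1/2})$ survives a drift as large as $n^{-1/3}$. Finally, every $\mu$ belongs to $\mathcal E(1,K)$, so $\mathbb Er_n=\tilde O(n^{-1/D})$ under (1) alone.*

**Remark 3** *Suppose the target is a nominal environment $\mu\in\mathcal E(C,\kappa)$. Values under $\mu$ and $\bar\mu$ differ by at most $\rho(\mu)$. By the weighted arithmetic-geometric mean inequality, the drift term of Theorem 3, including its logarithmic factor, is at most $\rho(\mu)+\tilde O(n^{-1/d_1})$. Hence, with probability at least $1-1/n$,*

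$$V_\mu-V_\mu(a(n))\le3\rho(\mu)+\tilde O(n^{-1/d_q}).$$

*For corruptions in the style of Lykouris et al. (2018), $S$ altered episodes therefore add at most $3vS/M$.*

**Remark 4** *The proof uses only the marginal law of each $Y_t^m$ given the earlier episodes, $\nu_m$ and the sequence played. The rewards within an episode may be dependent, as they are along a trajectory of a Markov decision process.*

## 4 Discussion

Figure 3 collects the available bounds on the simple regret.

| | Stationary | Drift $\rho$ | Arbitrary |
|---|---|---|---|
| OLOP | $n^{-1/\max(d,2)}$ | can be constant | can be constant |
| VROOM | $n^{-1/\min(d+3,D+2)}$ | $n^{-1/(D+2)}$ | $n^{-1/(D+2)}$ |
| OLRP, and lower bound | $n^{-1/\max(d,2)}$ | $\Psi_n(\rho)$ | $n^{-1/D}$ |

Figure 3: Rates up to logarithms, for rewards in $[0,1]$ and $K\gamma^2>1$.

**Comparison with optimistic planners:** Theorem 3 extends the simple regret guarantee of OLOP and KL-OLOP. Two other properties of earlier planners are not covered. OLOP also has small cumulative regret in stationary environments, whereas OLRP keeps sampling poor actions. PlaTγPOOS has faster rates when the noise is very small or the value is smoother than the discount implies.

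**Comparison with VROOM:** Gabillon et al. (2020) ask for one algorithm that is optimal for both stochastic and non-stochastic feedback. They observe only the total return, so part of the gap in Figure 3 comes from the richer feedback of planning. Theorems 1 and 3 answer their question in the planning model, and also determine the rate at every intermediate drift. The main new step is Lemma 5, which controls the confidence width of one sequence through its own ranks.

**Comparison with adversarial bandits:** Cesa-Bianchi et al. (2017), Martin et al. (2022) and Eldowa et al. (2026) exploit feedback shared along a hierarchy. Podimata and Slivkins (2021) adapt to the set of near-optimal arms in adversarial Lipschitz bandits. These results bound the cumulative regret. This does not control $r_n$ when rewards change, because an agent can earn more than every fixed sequence without learning which one is best on average.

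**Open questions:** (i) What is the exact logarithmic factor when the drift is unknown? (ii) Can the low-noise rates of PlaTγPOOS coexist with robustness to drift? (iii) What trade-offs between simple and cumulative regret are possible at a given drift?

## Appendix A. Proof of Theorem 3

The proof has four lemmas. Lemma 4 shows that scores are lower confidence bounds, and it is the only probabilistic step. Lemma 5 shows that OLRP competes with any sequence that has few rivals throughout the game. Lemma 6 counts the rivals of an optimal sequence, and Lemma 7 checks that they are few enough.

Write $\ell=\log n\ge1$. Since the regret is at most $v$, we may assume $n\ge L$. Then $L,\Lambda\le c\ell$, $M\ge n/(2L)$ and $\gamma^L\le n^{-1/2}$. For $h\le L$ we have $\sum_{i\le K^h}1/i\le1+L\log K\le\Lambda$. So a word $a$ of rank $R$ in episode $m$ satisfies

$$p_m(a)\ge\frac1{L\Lambda R}. \tag{3}$$

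For $\theta\in\Theta$ and $a\in A^h$, define

$$b_m^\theta(a)=\sum_{t=1}^h\gamma^t\min\Big\{1,\Big(\frac{L\gamma^t}{\theta\,p_m(a_{1:t})}\Big)^s\Big\},\qquad B_m^\theta(a)=\sum_{i=1}^mb_i^\theta(a).$$

**Lemma 4** *With probability at least $1-1/n$, for all $0\le m\le M$, all $\theta\in\Theta$ and all words $a$ of length between $1$ and $L$,*

$$F_m(a)-B_m^\theta(a)-2\theta\Lambda\ \le\ S_m(a)\ \le\ F_m(a).$$

**Proof:** Fix $\theta$ and $a\in A^h$. Let $\mathbb E_m$ be the expectation given the first $m-1$ episodes and $\nu_1,\dots,\nu_m$. Put

$$z_t=\frac{L\gamma^t\,Y_t^m\,\mathbb 1\{a^m_{1:t}=a_{1:t}\}}{\theta\,p_m(a_{1:t})}\quad(t\le h),\qquad z_t=0\quad(h<t\le L),$$

and $Z_m=1+\hat f_m(a)/\theta=\frac1L\sum_{t=1}^L(1+z_t)$. For $t\le h$, assumption (1) gives

$$\mathbb E_mz_t=\frac{L\gamma^t}\theta\mu_m(a_{1:t})\le\frac{L\gamma^t}\theta,\qquad \mathbb E_mz_t^{1+s}\le\frac{L\gamma^t}\theta\Big(\frac{L\gamma^t}{\theta\,p_m(a_{1:t})}\Big)^s.$$

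First,

$$\mathbb E_mZ_m=1+f_{\mu_m}(a)/\theta\le\exp\big(f_{\mu_m}(a)/\theta\big).$$

Second, for $z\ge0$,

$$\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+\min(z,z^{1+s}).$$

By convexity of $z\mapsto1/z$, it follows that

$$\mathbb E_mZ_m^{-1}\le\frac1L\sum_{t=1}^L\mathbb E_m\frac1{1+z_t}\le1-\frac{f_{\mu_m}(a)-b_m^\theta(a)}\theta\le\exp\Big(-\frac{f_{\mu_m}(a)-b_m^\theta(a)}\theta\Big).$$

Hence

$$e^{-F_m(a)/\theta}\prod_{i\le m}Z_i\qquad\text{and}\qquad e^{(F_m(a)-B_m^\theta(a))/\theta}\prod_{i\le m}Z_i^{-1}$$

are nonnegative supermartingales started at $1$. By Ville's maximal inequality, each of them ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

There are at most $2K^L$ words. So outside an event of probability $4|\Theta|K^Le^{-\Lambda}=1/n$, we have for all $m,\theta,a$

$$F_m(a)-B_m^\theta(a)-\theta\Lambda\le\theta\sum_{i\le m}\log\Big(1+\frac{\hat f_i(a)}\theta\Big)\le F_m(a)+\theta\Lambda.$$

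Subtracting $\theta\Lambda$ and using the definition of $S_m$ gives the claim. ■

From now on we work on this event. The remaining arguments are deterministic, so the objects $u$, $\varepsilon$ and $\mu$ below may depend on the whole game.

Given $u\in A^\infty$ and $\varepsilon>0$, the number of rivals of $u$ at depth $h$ in episode $m$ is

$$R_{m,h}=\big|\{a\in A^h:F_{m-1}(a)\ge F_{m-1}(u_{1:h})-3M\varepsilon\}\big|.$$

**Lemma 5** *Suppose that $\theta=M\varepsilon/\Lambda$ belongs to $\Theta$ and that*

$$\sum_{m=1}^M\sum_{h=1}^L\gamma^h\min\Big\{1,\Big(\frac{L^2\Lambda^2\gamma^hR_{m,h}}{M\varepsilon}\Big)^s\Big\}\le M\varepsilon. \tag{4}$$

*Then $F_M(\hat a)\ge F_M(u_{1:L})-3M\varepsilon$.*

**Proof:** We show by induction on $m$ that $B_m^\theta(u_{1:L})\le M\varepsilon$. This is clear for $m=0$. Assume it for $m-1$.

Let $i\le m$ and $h\le L$. Then $B_{i-1}^\theta(u_{1:h})\le B_{m-1}^\theta(u_{1:L})\le M\varepsilon$. If $a\in A^h$ is ranked no later than $u_{1:h}$ in episode $i$, Lemma 4 gives

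$$F_{i-1}(a)\ge S_{i-1}(a)\ge S_{i-1}(u_{1:h})\ge F_{i-1}(u_{1:h})-3M\varepsilon.$$

So the rank of $u_{1:h}$ is at most $R_{i,h}$. By (3),

$$\frac{L\gamma^h}{\theta\,p_i(u_{1:h})}\le\frac{L^2\Lambda^2\gamma^hR_{i,h}}{M\varepsilon}.$$

Thus $B_m^\theta(u_{1:L})$ is at most the left-hand side of (4), which completes the induction. Applying Lemma 4 at time $M$,

$$F_M(\hat a)\ge S_M(\hat a)\ge S_M(u_{1:L})\ge F_M(u_{1:L})-3M\varepsilon.\qquad■$$

The function $F_M$ is continuous on the compact space $A^\infty$. We now take $u$ to be one of its maximizers.

**Lemma 6** *Let $\mu\in\mathcal E(C,\kappa)$, $x=\rho(\mu)$, $\varepsilon\ge1/M$ and $y_m=M(x+\varepsilon)/m$. Then*

$$R_{m,h}\le c\big(\gamma^{-hd_q}+y_m^{D-d_1}\gamma^{-hD}\big). \tag{5}$$

**Proof:** Let $a$ be counted in $R_{m,h}$, and let $w\in aA^\infty$. Since the means lie in $[0,1]$,

$$F_m(w)\ge F_{m-1}(a)\ge F_{m-1}(u_{1:h})-3M\varepsilon\ge F_m(u)-mv\gamma^h-v-3M\varepsilon.$$

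The definition of the drift, used at time $m$, turns this into

$$f_\mu(w)\ge f_\mu(u)-v\gamma^h-\frac{v+3M\varepsilon+2Mx}m.$$

Used at time $M$, it gives $f_\mu(u)\ge V_\mu-2x$. Therefore

$$V_\mu-V_\mu(a)\le v\gamma^h+(v+4)y_m\le2vz,\qquad\text{where } z=\max\{\gamma^h,(1+4/v)y_m\}.$$

We claim that at most $C\gamma^{-D}z^{D-d_1}\gamma^{-hD}$ words of $A^h$ satisfy $V_\mu-V_\mu(a)\le2vz$. If $z\ge1$, this follows from $K^h\le\gamma^{-hD}$.

Otherwise let $j$ be the largest integer with $\gamma^j\ge z$. Then $0\le j\le h$ and $\gamma^j<z/\gamma$. The prefix $a_{1:j}$ of any such word is counted in (2) at depth $j$. So the number of these words is at most

$$C\kappa^jK^{h-j}\le C\gamma^{-jd}\gamma^{jD}\gamma^{-hD}\le Cz^{-d_1}(z/\gamma)^D\gamma^{-hD}.$$

This proves the claim. Substituting the two possible values of $z$ and using $d_1\le d_q$ yields (5). ■

**Lemma 7** *There is a constant $c_1\ge1$ such that (5) implies (4) whenever $\varepsilon\ge c_1\ell^4\Psi_n(x)$.*

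**Proof:** We first show that for $\xi\in\{d_q,D\}$ and $\omega>0$,

$$\sum_{h=1}^L\gamma^h\min\big\{1,(\omega\gamma^{-h(\xi-1)})^s\big\}\le c\,(L^{q-1}\omega)^{1/(\xi-1)}. \tag{6}$$

With $\zeta=\omega^{1/(\xi-1)}$, the $h$-th term equals $\gamma^h\min\{1,(\zeta/\gamma^h)^{s(\xi-1)}\}$. If $\xi=q$, then $s(\xi-1)=1$. Each term is at most $\zeta$, and the sum is at most $L\zeta$, which is (6). If $\xi>q$, then $s(\xi-1)>1$. The terms with $\gamma^h\le\zeta$ and those with $\gamma^h>\zeta$ form two geometric series, with total at most

$$\frac\zeta{1-\gamma}+\frac\zeta{1-\gamma^{s(\xi-1)-1}}.$$

This proves (6).

Let $T$ be the left-hand side of (4), and put

$$N=\frac M{L^{q+1}\Lambda^2},\qquad \alpha=\frac{D-d_1}{D-1}\in[0,1].$$

The map $z\mapsto\min(1,z^s)$ is nondecreasing and subadditive. We may therefore apply (6) separately to the two terms of (5), which gives

$$\frac TM\le c(N\varepsilon)^{-1/(d_q-1)}+c(N\varepsilon)^{-1/(D-1)}(x+\varepsilon)^\alpha\,\frac1M\sum_{m=1}^M\Big(\frac Mm\Big)^\alpha.$$

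If $d>1$, then $\alpha<1$ and the last average is at most $1/(1-\alpha)$. If $d\le1$, it is at most $2\ell$. Put $J=1$ in the first case and $J=\ell$ in the second. Using $(x+\varepsilon)^\alpha\le x^\alpha+\varepsilon^\alpha$,

$$\frac T{M\varepsilon}\le c\Big(\frac1{N\varepsilon^{d_q}}\Big)^{\frac1{d_q-1}}+cJ\Big(\frac{x^{D-d_1}}{N\varepsilon^D}\Big)^{\frac1{D-1}}+cJ\Big(\frac1{N\varepsilon^{d_1}}\Big)^{\frac1{D-1}}. \tag{7}$$

We have $N\ge n/(c\ell^{q+4})$ and $q+4\le3q\le3d_q\le3D$. The hypothesis on $\varepsilon$ then controls each term.

- Since $\varepsilon\ge c_1\ell^4n^{-1/d_q}$, we have $N\varepsilon^{d_q}\ge c_1/c$.
- Since $\varepsilon\ge c_1\ell^4x^{1-d_1/D}n^{-1/D}$, we have $x^{D-d_1}/(N\varepsilon^D)\le c/(c_1\ell^D)$.
- If $d\ge q$, then $J=1$ and $d_1=d_q$, so $N\varepsilon^{d_1}\ge c_1/c$. If $d<q$, then $d_1<q=d_q$, and $N\varepsilon^{d_1}\ge c_1n^{1-d_1/q}/(c\ell^{q+4})\ge c_1\ell^D/c$, because a positive power of $n$ dominates every power of $\ell$.

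Thus (7) is at most $c\,c_1^{-1/(D-1)}$, with $c$ independent of $c_1$. This is at most $1$ for $c_1$ large enough. ■

To conclude, fix $\mu\in\mathcal E(C,\kappa)$ and let $\varepsilon_0=c_1\ell^4\Psi_n(\rho(\mu))$. Since $\Lambda/M\le c\ell^2/n$, we may enlarge $c_1$ so that $\varepsilon_0\ge\Lambda/M$. If $\varepsilon_0>1$, the bound is trivial because the regret is at most $v$.

Otherwise $M\varepsilon_0/\Lambda\in[1,n]$, so some $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$ satisfies $M\varepsilon/\Lambda\in\Theta$. Lemmas 6 and 7 give (4), and Lemma 5 yields

$$f_{\bar\mu}(\hat a)\ge f_{\bar\mu}(u_{1:L})-3\varepsilon\ge V_{\bar\mu}-vn^{-1/2}-6\varepsilon_0.$$

Since $n^{-1/2}\le\varepsilon_0$ and $V_{\bar\mu}(a(n))\ge f_{\bar\mu}(\hat a)$, the high-probability bound follows. The failure event of Lemma 4 adds at most $v/n$ to the expectation. ■

## Appendix B. Proofs of Theorem 1 and Proposition 2

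Lemma 8 gives a criterion for membership in $\mathcal E(C_0,\kappa)$, and Lemma 9 builds the hard instances. The stationary cases use standard arguments; see Bubeck et al. (2013) for heavy tails. Placing the decisive rewards in an early phase is an idea used for finitely many arms by Abbasi-Yadkori et al. (2018).

Let $j$ be the least integer with $\gamma^j<1/4$, and set $C_0=2K^j$.

**Lemma 8** *Let $\mathcal U\subset A^*$ be closed under prefixes, with $|\mathcal U\cap A^h|\le2\kappa^h$ for all $h$. Let $\mu:A^*\to[0,1]$ vanish outside $\mathcal U$. Suppose some $u\in A^\infty$ satisfies $\mu(u_{1:t})=\max_{A^t}\mu$ for all $t\ge1$, and $\mu(u_{1:t})\ge1/2$ for all $t\ge2$. Then $\mu\in\mathcal E(C_0,\kappa)$.*

**Proof:** For $h\le j$, (2) is immediate. Let $h>j$, and let $a\in A^h$ have $a_{1:h-j}\notin\mathcal U$. Comparing with $u$ depth by depth gives $V_\mu-V_\mu(a)\ge v\gamma^{h-j}/2>2v\gamma^h$. So the set in (2) has at most $K^j|\mathcal U\cap A^{h-j}|\le C_0\kappa^h$ elements. ■

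**Lemma 9** *Let $1\le h_0<k$ and $m_0\ge1$ be integers with*

$$\kappa^{h_0}K^{k-h_0}\ge4K^2m_0. \tag{8}$$

*Assume either that $m_0\le M/2$, or that $m_0=M$ and $k=h_0+1$. For every agent there is a fixed sequence of rewards in $\{0,1\}$ such that*

$$\bar\mu\in\mathcal E(C_0,\kappa),\qquad\rho(\bar\mu)\le v\gamma^{h_0}\frac{m_0}M\Big(1-\frac{m_0}M\Big),\qquad\mathbb Er_n\ge\frac{m_0}{4M}\gamma^k.$$

**Proof:** Let $\lambda=\log\kappa/\log K\in[0,1]$. Call a position $t\ge2$ free if $\lfloor(t-1)\lambda\rfloor>\lfloor(t-2)\lambda\rfloor$. Let $\mathcal T_h$ be the set of words of length $h$ that start with $1$ or $2$ and have the letter $1$ at every non-free position $t\ge2$. Then $|\mathcal T_h|=2K^{\lfloor(h-1)\lambda\rfloor}\le2\kappa^h$.

For $i\in\{1,2\}$, draw $w^i$ uniformly among the words of length $k$ that start with $i$ and extend a word of $\mathcal T_{h_0}$. By (8), the number of choices is at least $\kappa^{h_0}K^{k-h_0-2}\ge4m_0$. Draw $I$ uniformly in $\{1,2\}$, with all three draws independent. Put $u^i=w^i111\cdots$. The following words pay $1$, and all others pay $0$:

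- in every episode, the words of $\mathcal T_1,\dots,\mathcal T_{h_0}$;
- in the first $m_0$ episodes, the prefixes of $u^I$ of length at least $k$;
- in the remaining episodes, all prefixes of $u^1$ and $u^2$.

Let $\mathcal U$ consist of $\mathcal T_1,\dots,\mathcal T_{h_0}$ and the prefixes of $u^1,u^2$. Along $u^I$, the function $\bar\mu$ equals $1$, except at depths strictly between $h_0$ and $k$. At those depths, if there are any, it equals $1-m_0/M\ge1/2$. At every depth this is the largest value of $\bar\mu$, so Lemma 8 applies. Moreover, any first action other than $I$ loses at least $(m_0/M)\gamma^k$, from depth $k$ alone.

Let $f'$ and $f''$ be the discounted sums of rewards in the early and late episodes. They differ by at most $v\gamma^{h_0}$, and

$$F_m-mf_{\bar\mu}=\Big(\min(m,m_0)-\frac{mm_0}M\Big)(f'-f'').$$

The coefficient lies in $[0,m_0(1-m_0/M)]$, which gives the bound on the drift.

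Now run the agent, with the same internal randomness, on the rewards obtained by deleting the second item of the list. In this auxiliary run the first $m_0$ episodes are independent of $(I,w^1,w^2)$. Each of them visits at most one word of length $k$. So one of them visits $w^I$ with probability at most $1/4$, and otherwise the two runs coincide.

The auxiliary recommendation is independent of $I$, so it differs from $I$ with probability at least $1/2$. Hence $a(n)\ne I$ with probability at least $1/4$ in the true run. Some value of $(I,w^1,w^2)$ then gives the stated regret. ■

**Proof of Theorem 1.** Since $\Psi_M\ge\Psi_n$, it suffices to obtain each of the two terms of $\Psi_M(x)$ on some admissible instance.

*The term $M^{-1/d_q}$.* We use stationary environments, for which $\rho(\bar\mu)=0$.

If $d>q$, apply Lemma 9 with $m_0=M$, the least $h_0$ such that $\kappa^{h_0}\ge4K^2M$, and $k=h_0+1$. Then $\gamma^k\ge\gamma(4K^3M)^{-1/d}$, as required.

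If $d\le q$, let the prefixes of length at least $2$ of $111\cdots$ and $211\cdots$ pay $1$. Draw $I$ uniformly in $\{1,2\}$ and put $\pi=1/(4M)$. The one-letter word $I$ pays $\pi^{-1/(1+s)}$ with probability $\pi$, and $0$ otherwise. All other rewards are $0$. Assumption (1) holds and Lemma 8 applies. With probability at least $3/4$ the large reward never appears. Comparing with the run in which it is deleted shows that $a(n)\ne I$ with probability at least $1/4$. The loss is then at least $\gamma\pi^{1/q}$, so $\mathbb Er_n\ge cM^{-1/q}$.

For $s=1$, rewards in $[0,1]$ suffice in this last case. Give the one-letter words $I$ and $3-I$ Bernoulli rewards with means $1/2+\eta$ and $1/2$, where $\eta=1/(8\sqrt M)$. Each episode reveals at most one such reward. So the Kullback-Leibler divergence between the cases $I=1$ and $I=2$ is at most $4\eta^2M=1/16$. By Pinsker's inequality the agent errs with probability at least $3/8$, and it then loses at least $\gamma\eta$.

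*The term $x^{1-d_1/D}M^{-1/D}$.* Put $y=x/v\le1$. If $D=q$, or if $y\le4M^{-1/d_1}$, this term is at most $cM^{-1/d_q}$ and is already covered.

So assume $K=\gamma^{-D}$ and $y>4M^{-1/d_1}$. In particular $yM>4$. Given $h_0$ and $m_0$, let $k$ be the least integer larger than $h_0$ that satisfies (8). Then $K^{k-h_0}\le K\max(1,4K^2m_0\kappa^{-h_0})$, and therefore

$$\gamma^k\ge c\,\gamma^{h_0}\min\big\{1,(\kappa^{h_0}/m_0)^{1/D}\big\}.$$

If $d\ge1$, take $m_0=\lfloor M/2\rfloor$ and the least $h_0\ge1$ with $\gamma^{h_0}\le y$. Then $\gamma^{h_0}\ge\gamma y$, $\kappa^{h_0}\ge y^{-d}$ and $y^dM>1$. Lemma 9 gives $\rho(\bar\mu)\le x$ and

$$\mathbb Er_n\ge c\,y\,(y^dM)^{-1/D}.$$

If $d<1$, take $h_0=1$ and $m_0=\lfloor yM/2\rfloor\ge yM/4$. Lemma 9 gives $\rho(\bar\mu)\le x$ and

$$\mathbb Er_n\ge c\,y\,(yM)^{-1/D}.$$

In both cases $\mathbb Er_n\ge c\,x^{1-d_1/D}M^{-1/D}$. ■

**Proof of Proposition 2.** In this proof $M$ and $L$ are the number and length of the episodes of OLOP. We take $n$ large enough that $L\ge j$. Let $T_a$ and $\hat\mu_a$ be the number of visits and the empirical mean reward of a word $a\in A^h$. OLOP assigns to $a$ the bound

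$$U_a=\sum_{t=1}^h\gamma^t\Big(\hat\mu_{a_{1:t}}+\sqrt{2\log M/T_{a_{1:t}}}\Big)+v\gamma^h,$$

with $U_a=+\infty$ if $T_a=0$. It plays a word of $A^L$ maximizing $\min_hU_{a_{1:h}}$, and recommends the most played first action.

Let $\mu$ equal $1$ on the prefixes of $111\cdots$, $1/2$ on the prefixes of $222\cdots$, and $0$ elsewhere. By Lemma 8, $\mu\in\mathcal E(C_0,1)$. Pay the deterministic rewards $\mu$ in the episodes that OLOP starts with action $2$, and set all rewards to $0$ in the other episodes. The run is deterministic, so this sequence can be fixed in advance.

Every prefix of $222\cdots$ always has $U\ge v/2$. A word $a\in A^j$ with $a_1\ne2$ and $T_a\ge32\log M$ has $U_a\le v/4+v\gamma^j<v/2$, so it is never played again. Hence at most $K^j\lceil32\log M\rceil$ episodes start with an action other than $2$, and only these are altered.

For large $n$, OLOP therefore recommends action $2$. We have $V_{\bar\mu}(2)\le v/2$, while $V_{\bar\mu}\to v$ as $n\to\infty$. ■
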